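# Learning PSD Models in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability model is useful only if it can be fitted to data. Gaussian positive semi-definite (PSD) models extend Gaussian mixtures to negative weights while keeping inference exact, but their standard estimator needs exponentially many base points in the dimension $d$. We determine the cost of learning these models when the base points are unknown. A model with $m$ base points and a coefficient matrix of trace at most $W$ can be learned to $L^1$ error $\varepsilon$ in time $(2+d/L)^{O(L)}$, where $L=\min\{\log(mW/\varepsilon),\,m+\log(1/\varepsilon)\}$. The base points need not be separated or bounded. For $W\ge2$, $e^{-m}\le\varepsilon\le1/m$ and $d\ge L$, a statistical query lower bound matches this time up to a polynomial. With an exponent polynomial in $L$, the same algorithm applies to every density: its error is at most $\varepsilon$ plus an absolute constant times the Hellinger distance to the best PSD model.

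## 1 Introduction

Probabilistic inference needs models that are expressive, easy to marginalize and multiply, and learnable from samples. Rudi and Ciliberto [21] showed that the Gaussian version of the PSD models of [19] meets the first two requirements. They also proved that these models learn smooth sums of squares at the optimal statistical rate, up to logarithms. Their estimator draws base points uniformly from the domain, and the number it needs is exponential in $d$. In practice, squared mixtures are instead trained by moving a few components with gradient methods [18], without guarantees. This leaves a basic question: *if a concise PSD model describes the data, how long does it take to find a good one?*

Much is known for spherical Gaussian mixtures with non-negative weights. Quasi-polynomial algorithms were obtained from algebraic covers [6] and from piecewise polynomial score estimation [4, 14]. The recent preprint [10] announces a polynomial-time estimator, and [22] learns Gaussian mixtures by fitting PSD models. Robust algorithms are known when the number of components is fixed [1, 5] or the components are separated [9, 17].

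Negative weights change the problem. Components can cancel, so a large component may contribute no samples, and low-order moments may reveal nothing about the base points. Tensor methods handle negative weights when the means are linearly independent [20]. This fails for PSD models, whose components sit at the base points and at their midpoints.

Here we show that the cost of learning is governed by the logarithm of the amount of cancellation. We also show that positivity caps this logarithm at the order of $m$, although the model has about $m^2/2$ components.

| Target | Time | Statistical query lower bound |
|---|---|---|
| Gaussian mixture | polynomial (announced in [10]) | |
| PSD model, trace $\le W$ | $d^{O(\log(W/\varepsilon))}$ (Thm. 3) | $d^{\Omega(\log(W/\varepsilon))}$ (Thm. 4) |
| PSD model, any trace | $d^{O(m)}$ (Thm. 3) | $d^{\Omega(m)}$ (Thm. 4) |
| Any density, against the best model of trace $\le W$ | $d^{\operatorname{polylog}(W/\varepsilon)}$ (Thm. 3) | $d^{\Omega(\log(W/\varepsilon))}$ (Thm. 4) |

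*Table 1: Cost of learning with $m$ unknown base points, for large $m$, $2\le W\le e^m$, $e^{-m}\le\varepsilon\le1/m$ and $d\ge m^2$.*

**Contributions.** We prove:

i) a compression theorem that depends neither on the dimension nor on the size of the coefficients (Sec. 2.2);

ii) an oracle inequality, valid for every density, for an estimator computed by semidefinite programming (Sec. 3.1);

iii) matching upper and lower bounds for learning Gaussian PSD models (Secs. 3.2 and 3.3);

iv) robust guarantees for ordinary mixtures without separation (Sec. 4).

**Summary of the results.** As Table 1 shows, PSD models with polynomially bounded coefficients are learnable in quasi-polynomial time, and statistical query algorithms cannot do better. To our knowledge, the guarantee in the last row is new even for non-negative weights. For exact non-negative mixtures we claim no gain in running time over [10].

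**Notation.** We write $\gamma_\mu$ for the density of $N(\mu,I_d)$, $\gamma=\gamma_0$, and $Z$ for a standard Gaussian vector. The norms of $L^r(\mathbb R^d)$ and $L^r(\gamma_\mu)$ are $\|\cdot\|_r$ and $\|\cdot\|_{r,\mu}$. The Hellinger distance is $H(p,q)=\|\sqrt p-\sqrt q\|_2$. For functions of mass at most one, $H^2\le\|p-q\|_1\le2H$. The vector $\Phi_n$ lists the orthonormal Hermite polynomials of degree at most $n$. The letter $C$ and the symbols $O(\cdot),\Omega(\cdot)$ refer to absolute constants. Running time counts samples, random draws and operations on real numbers. A semidefinite program (SDP) is charged polynomially in its size.

## 2 PSD Models with Unknown Base Points

As in [21], the kernel precision $\eta\in\mathbb R^d_{++}$ is given. After the change of variables $x\mapsto2\sqrt\eta\,x$, a Gaussian PSD model reads

$$q(x)=\sum_{i,j=1}^mA_{ij}\sqrt{\gamma_{\mu_i}(x)\gamma_{\mu_j}(x)},\qquad A\succeq0.\tag{1}$$

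For $W\in[1,\infty]$, let $\mathcal G(m,W)$ be the set of probability densities (1) with $\operatorname{Tr}A\le W$ and arbitrary $\mu_1,\dots,\mu_m\in\mathbb R^d$.

**Remark 1 (The trace measures cancellation).** The model (1) is a signed mixture, with weight $A_{ij}e^{-|\mu_i-\mu_j|^2/8}$ at $(\mu_i+\mu_j)/2$. Ordinary mixtures have diagonal $A$ and trace one. A large trace means that large positive and negative terms nearly cancel.

### 2.1 The order of a PSD model

We work with a larger family, in which every base point carries polynomial features. With a single base point these are sums of the squared Hermite expansions of [13].

**Definition 1 (Models of order $n$).** Let $n\ge1$ be an integer and $\mathcal C\subset\mathbb R^d$ a set of at most $e^n$ points. Put $\phi(x)=\big(\Phi_n(x-c)\sqrt{\gamma_c(x)}\big)_{c\in\mathcal C}$ and

$$\mathcal P_n(\mathcal C)=\Big\{q_A=\phi^\top A\phi\ :\ A\succeq0,\ \operatorname{Tr}A\le e^n,\ \textstyle\int q_A\le1\Big\}.$$

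We denote by $\mathcal P_n$ the union of these sets over all such $\mathcal C$.

Factoring $A$ shows that $q\in\mathcal P_n(\mathcal C)$ exactly when

$$q=|\psi|^2,\qquad\psi=\sum_{\mu\in\mathcal C}g_\mu\sqrt{\gamma_\mu},\qquad\sum_\mu\|g_\mu\|_{2,\mu}^2\le e^n,\qquad\|\psi\|_2\le1,\tag{2}$$

where the $g_\mu$ are polynomials of degree at most $n$ with values in a Hilbert space. In particular, $\mathcal G(m,W)\subset\mathcal P_n$ for $n\ge\log(mW)$.

### 2.2 Compression of the coefficients

When base points nearly coincide, the trace in (1) can be arbitrarily large. The order nevertheless stays linear in $m$.

**Theorem 1 (Compression of the coefficients).** *There are absolute constants $c_0\in(0,1)$ and $C_0$ such that, for every $q\in\mathcal G(m,\infty)$ and $n\ge C_0m$, some $q'\in\mathcal P_n$ satisfies $H(q,q')\le e^{-c_0n}$.*

The proof is in Appendix C. It works with the $m$ terms of $\psi$ rather than the $m^2$ terms of $q$, which is where the PSD structure helps.

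## 3 Learnability of PSD Models

We first give a guarantee for the class $\mathcal P_n$. We then specialize it to (1) and compare it with lower bounds.

### 3.1 An oracle inequality

The estimator has three stages.

1. List decoding finds $e^{O(n)}$ points such that every relevant base point is within $O(\sqrt n)$ of one of them.
2. Each fresh sample $x$ is assigned to the list point nearest to $x+Z$, and its Hermite features around that point are computed.
3. One SDP selects a PSD model and weights on the samples whose moments agree.

The noise in the second stage makes the partition smooth. Each piece of a PSD model is then close to a Gaussian times a polynomial of degree $O(n)$, despite cancellations between components.

**Theorem 2 (Oracle inequality).** *Let $n\ge1$ and $\theta\in(0,1]$. There is an algorithm that takes i.i.d. samples from an arbitrary density $p$ on $\mathbb R^d$, runs in time*

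$$(2+d/n)^{O(n\theta^{-2}\log(e/\theta))},$$

*and returns a density $\hat p$ of the form (1) with $(2+d/n)^{O(n)}$ base points. With probability at least $0.9$,*

$$\|p-\hat p\|_1\le100\,e^{\theta n}\inf_{q\in\mathcal P_n}H(p,q)+Ce^{-n}.$$

The proof is in Appendices D and E. The parameter $\theta$ trades time against sensitivity to model error. Oracle inequalities with a Hellinger approximation term are classical for estimators built from robust tests [2], but those estimators search over the whole model.

### 3.2 Learning a Gaussian PSD model

**Theorem 3 (Learning with unknown base points).** *Let $\varepsilon\le1/3$, $W\in[1,\infty]$ and*

$$L=\min\{\log(mW/\varepsilon),\ m+\log(1/\varepsilon)\}.$$

*One can compute a Gaussian PSD density $\hat p$ with the following guarantees, each with probability at least $0.9$.*

*(a) If $p\in\mathcal G(m,W)$, then $\|p-\hat p\|_1\le\varepsilon$, in time $(2+d/L)^{O(L)}$.*

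*(b) For every density $p$, in time $(2+d/L)^{O(L^3\log(2L))}$,*

$$\|p-\hat p\|_1\le300\inf_{q\in\mathcal G(m,W)}H(p,q)+\varepsilon.$$

The proof is in Appendix E.3. The constant $300$ does not depend on $m$, $W$ or $d$.

### 3.3 The price of negative weights

A statistical query of tolerance $\tau$ asks for $\mathbb E_pu$, where $u:\mathbb R^d\to[-1,1]$, and receives any answer within $\tau$ of it [16]. Answering $Q$ queries by sample averages costs about $Q/\tau^2$ operations.

**Theorem 4 (Statistical query lower bound).** *There is an absolute $c_1\in(0,1/2)$ with the following property. Let $W\in[2,\infty]$, $\varepsilon\le1/11$ and $n=\lfloor c_1\min\{m,\log(W/\varepsilon)\}\rfloor\ge1$. Suppose an algorithm uses $Q$ queries of tolerance $\tau$ and learns every $p\in\mathcal G(m,W)$ to $L^1$ error $\varepsilon$ with probability $2/3$. Then*

$$Q/\tau^2\ge\tfrac13(d/n)^{n/2}.$$

For $e^{-m}\le\varepsilon\le1/m$ we have $n=\Theta(L)$. If also $d\ge L$, the bound is $(2+d/L)^{\Omega(L)}$, which matches Theorem 3(a). Taking $\varepsilon=1/d$ shows that $O(\log d)$ base points and trace two already force cost $d^{\Omega(\log d)}$.

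With unbounded coefficients there is also evidence against all efficient algorithms.

**Theorem 5 (Lattice hardness).** *Suppose a polynomial-time algorithm learns every $p\in\mathcal G(10^5d,\infty)$ to $L^1$ error $1/20$ with probability $2/3$, and returns a density that can be evaluated in polynomial time. Then the lattice problems GapSVP and SIVP in dimension $d$ can be approximated within $\tilde O(d)$ in quantum polynomial time.*

Both proofs are in Appendix F. They use the hidden direction method of [8] and the reduction of [3]. The new ingredient is a PSD model with $O(n)$ base points and trace $e^{O(n)}$ that matches $n$ Gaussian moments exactly.

## 4 Applications

### 4.1 Robust estimation of mixtures

Let $p$ be within $L^1$ distance $\zeta$ of a mixture of $m$ Gaussians with identity covariance. Theorem 3(b) with $W=1$ gives

$$\|p-\hat p\|_1\le300\sqrt\zeta+\varepsilon$$

in time $(2+d)^{\operatorname{polylog}(m/\varepsilon)}$. A constant fraction of contamination is therefore tolerated whatever the number of components. No separation or minimum weight is required.

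### 4.2 Noisy observations of a low-dimensional set

Let $q=\pi*\gamma$, where the probability measure $\pi$ is supported in $k$ unknown balls of radius $R$, as in [14]. Then $q=|\psi|^2$ with $\psi(x)=(\sqrt{\gamma_\mu(x)})_\mu\in L^2(\pi)$. Expand each $\sqrt{\gamma_\mu}$ around the center of its ball by Lemma B.1. This shows that $q$ is within Hellinger distance $e^{-\Omega(n)}$ of $\mathcal P_n$ once $n\ge C(1+R^2+\log k)$. Both parts of Theorem 3 therefore hold for this class, with $L=R^2+\log(k/\varepsilon)$.

### 4.3 Inference with the learned model

Since $\hat p$ has the form (1), the exact sum and product rules of [21] apply to it. Marginalization does not increase the $L^1$ error. For any split $(x,y)$ of the variables, the triangle inequality gives

$$\mathbb E_{x\sim p}\|p(\cdot|x)-\hat p(\cdot|x)\|_1\le2\|p-\hat p\|_1.$$

## 5 Discussion

Concise Gaussian PSD models can be learned without covering the domain, and robustly. Negative weights leave inference unchanged, but they make learning harder, by an amount that Theorems 3 and 4 identify.

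**Future Directions.** Three questions remain open. i) Our output is much larger than the target, and we do not know how to return $\operatorname{poly}(m)$ base points in the same time. ii) The exponent in Theorem 3(b) may be reducible to $O(L)$. iii) We assume that the precision $\eta$ is given, and it would be useful to learn it too.

# Appendix

- Appendix A collects facts on Gaussian spaces.
- Appendix B splits a PSD model into polynomial pieces.
- Appendix C proves Theorem 1.
- Appendix D finds the base points.
- Appendix E fits the coefficients and proves Theorems 2 and 3.
- Appendix F proves Theorems 4 and 5.

## A Notation and definitions

For $f\in L^2(\gamma)$, let $f_j$ be its Hermite component of degree $j$ and $f_{\le s}=\sum_{j\le s}f_j$. For $|\rho|\le1$, the operator $T_\rho f(x)=\mathbb Ef(\rho x+\sqrt{1-\rho^2}Z)$ multiplies $f_j$ by $\rho^j$. It is self-adjoint and contracts every $L^r(\gamma)$. Hypercontractivity [15] states that

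$$\|T_\rho f\|_{1+\rho^{-2},0}\le\|f\|_{2,0},\qquad\|g\|_{r,\mu}\le(r-1)^{\deg g/2}\|g\|_{2,\mu}\quad(r\ge2).\tag{A.1}$$

The second bound holds for polynomials, and extends to Hilbert-valued ones by Minkowski's inequality. Cauchy–Schwarz gives

$$\textstyle\int|f|\gamma_\mu\le e^{|\mu-c|^2/2}\|f\|_{2,c}.\tag{A.2}$$

We also use three elementary facts.

- For $t\in\mathbb C^d$, the degree $j$ component of $e^{t\cdot x-t\cdot t/2}$ has $L^2(\gamma)$ norm $|t|^j/\sqrt{j!}$.
- For $K\ge n$, the length of $\Phi_K$ is $\binom{d+K}K\le(2+d/n)^{3K}$.
- We have $H(|\psi|^2,|\psi'|^2)\le\|\psi-\psi'\|_2$. If $\|\psi\|_2\le1$, dividing $\psi'$ by $\max(1,\|\psi'\|_2)$ does not increase the right side. So the mass constraint in (2) can always be restored after an approximation.

The next lemma is the Gaussian form of an inequality in [11], with the same proof.

**Lemma A.1 (Reverse smoothing).** *If $P$ is a polynomial of degree at most $k$ and $\rho=1/\cosh t$, then $\|P\|_{1,0}\le\cosh(kt)\|T_\rho P\|_{1,0}$.*

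*Proof.* The function $s\mapsto\mathbb E_\gamma[\operatorname{sign}(P)\,T_sP]$ is a polynomial of degree at most $k$. On $[-\rho,\rho]$ it is bounded by $\|T_\rho P\|_{1,0}$, because $T_s=T_{s/\rho}T_\rho$. The extremal property of Chebyshev polynomials bounds its value at $s=1$ as claimed. ∎

## B Localization of a PSD model

**Lemma B.1 (Change of base point).** *There is an absolute $b\in(0,1/3)$ with the following property. Let $J\ge1/b$, $|\mu-c|^2\le bJ$, and $\chi=u*\gamma$ with $|u|\le1$. Let $g$ be a Hilbert-valued polynomial of degree at most $bJ$. Then some polynomial $\tilde g$ of degree at most $J$ satisfies*

$$\|\chi g\sqrt{\gamma_\mu}-\tilde g\sqrt{\gamma_c}\|_2\le e^{-bJ}\|g\|_{2,\mu}.$$

*Proof.* Take $c=0$ and put $E=\sqrt{\gamma_\mu/\gamma}=e^{\mu\cdot x/2-|\mu|^2/4}$. We must approximate $\chi Eg$ in $L^2(\gamma)$.

Since $\chi=T_{1/\sqrt2}[u(\sqrt2\,\cdot)]$, we have $\|\chi_j\|_{2,0}\le2^{-j/2}$. By (A.1) and $y^j/j!\le e^y$,

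$$\|\chi_j\|_{5/2,0}\le(3/4)^{j/2},\qquad\|E_j\|_{20,0}\le\frac{(19|\mu|^2/4)^{j/2}}{\sqrt{j!}}\le e^{4|\mu|^2}(3/4)^{j/2}.$$

By (A.2) and (A.1), $\|g\|_{20,0}\le e^{|\mu|^2}39^{bJ/2}\|g\|_{2,\mu}$.

Set $s=\lfloor J/3\rfloor$ and $\tilde g=\chi_{\le s}E_{\le s}\,g$. Hölder's inequality with $\frac25+\frac1{20}+\frac1{20}=\frac12$ bounds the error by $Ce^{7bJ}(3/4)^{J/6}\|g\|_{2,\mu}$. This is at most $e^{-bJ}\|g\|_{2,\mu}$ when $b$ is small and $J\ge1/b$. ∎

For a finite set $\mathcal C$, let $V_c$ be the Voronoi cell of $c\in\mathcal C$ and define

$$\chi_c=\mathbf 1_{V_c}*\gamma.$$

These functions are non-negative and sum to one.

**Lemma B.2 (Localization).** *There are absolute constants $a\in(0,1)$ and $C_1\ge1$ with the following property. Let $q=|\psi|^2\in\mathcal P_n(\mathcal C)$ be as in (2), let $J\ge C_1n$, and let $c\in\mathcal C$.*

*(i) If $|c'-c|^2\le aJ$, there is a polynomial $\tilde g$ of degree at most $J$ with $\|\tilde g\|_{2,c'}\le1$ and $\|\chi_c\psi-\tilde g\sqrt{\gamma_{c'}}\|_2\le e^{-aJ}$.*

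*(ii) There is a polynomial $P$ of degree at most $2J$ with $\|\chi_cq-P\gamma_c\|_1\le e^{-aJ}$.*

*(iii) If $\int_S\gamma_c\le e^{-J}$, then $\int_S\chi_cq\le e^{-aJ}$.*

*Proof.* Take $a=b/512$. Split (2) as $\psi=\psi_0+\psi_1$, where $\psi_0$ contains the terms with $|\mu-c|^2\le bJ/4$. Note that $\sum_\mu\|g_\mu\|_{2,\mu}\le e^n$.

**Step 1. Distant terms.** For a term of $\psi_1$,

$$\textstyle\int\chi_c\gamma_\mu=\Pr(\mu+\sqrt2Z\in V_c)\le e^{-|\mu-c|^2/16}\le e^{-bJ/64}.$$

Cauchy–Schwarz and (A.1) with $r=4$ then give

$$\|\sqrt{\chi_c}\,\psi_1\|_2\le\sum_\mu\|g_\mu\|_{4,\mu}\,e^{-bJ/256}\le e^{2n-2aJ}=:\xi.$$

We choose $C_1\ge1/b$ so large that $6\xi\le e^{-aJ}$.

**Step 2. Nearby terms.** Lemma B.1 applies to every term of $\psi_0$, with center $c'$ and with $\chi=\chi_c$ or $\chi=1$. So each of $\chi_c\psi_0$ and $\psi_0$ is within $e^{n-bJ}$ of a polynomial of degree at most $J$ times $\sqrt{\gamma_{c'}}$.

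This proves (i) with error $2\xi$. Choosing the orthogonal projection of $\chi_c\psi$ gives the norm bound.

For (ii), we have $\|\chi_cq-\chi_c|\psi_0|^2\|_1\le3\xi$. Write $\chi_c|\psi_0|^2=\langle\chi_c\psi_0,\psi_0\rangle$ and replace both factors by their approximations at $c'=c$. This costs at most $3e^{2n-bJ}\le3\xi$.

For (iii), inequality (A.2) gives $\int_S\gamma_\mu\le e^{-J/4}$ for every term of $\psi_0$. As in Step 1, $\|\mathbf 1_S\psi_0\|_2\le e^{2n-J/16}\le\xi$. Hence $\int_S\chi_cq\le4\xi^2$. ∎

## C Compression of the coefficients

**Proof of Theorem 1.** Write $q=|\psi|^2$ with $\psi=\sum_{i\le m}v_i\sqrt{\gamma_{\mu_i}}$, where the $v_i$ are vectors. After a rotation, the base points lie in the first $r=\min(m,d)$ coordinates. The other coordinates contribute a fixed Gaussian factor, so we work in $\mathbb R^r$.

For $z=\mu+i\xi\in\mathbb C^r$, let $\varphi_z(x)=e^{i\xi\cdot x/2}\sqrt{\gamma_\mu(x)}$, and let $\mathsf a=x+2\nabla$. We use the following standard properties of these coherent states [12].

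- The coordinates of $\mathsf a$ commute, $[\mathsf a_k,\mathsf a_l^*]=4\delta_{kl}$, and $\mathsf a\varphi_z=z\varphi_z$.
- Consequently, $\big\|\prod_{k\le j}\big(u_k\cdot(\mathsf a-z)\big)^*\varphi_z\big\|_2\le2^j\sqrt{j!}$ for unit vectors $u_k\in\mathbb C^r$.
- Every $f\in L^2$ equals $\int\langle f,\varphi_z\rangle\varphi_z\,d\lambda(z)$, where $\lambda$ is $(4\pi)^{-r}$ times Lebesgue measure.

Let $\Omega_s=\{z:\min_i|z-\mu_i|<64\sqrt s\}$. Its volume satisfies

$$\lambda(\Omega_s)\le m(1024s)^r/r!\le e^{10m+s/4}.$$

**Step 1. Decay away from the base points.** Let $s\ge m$ be an integer and $z\notin\Omega_s$. Define the commuting operators

$$Y_i=\frac{\overline{(\mu_i-z)}\cdot(\mathsf a-z)}{|\mu_i-z|^2}.$$

Since $Y_i\varphi_{\mu_i}=\varphi_{\mu_i}$, we have $\prod_i(1-Y_i)\psi=0$. As in Turán's power sum method, truncate the inverse of this product and put

$$V(y)=1-\Big(\sum_{|\beta|<s}y^\beta\Big)\prod_{i\le m}(1-y_i).$$

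Then $\psi=V(Y)\psi$. All monomials of $V$ have degree between $s$ and $2s$. The absolute values of their coefficients sum to at most $2^m\binom{s+m}m\le8^s$. Moving $V(Y)$ onto $\varphi_z$ and using $\|\psi\|_2=1$ gives

$$|\langle\psi,\varphi_z\rangle|\le8^s\max_{s\le j\le2s}\Big(\frac{2\sqrt{2s}}{64\sqrt s}\Big)^j\le e^{-s}.$$

**Step 2. Reconstruction.** Take $s=\lfloor n/4096\rfloor$, with $C_0$ so large that $s\ge40m$. In the integral formula for $\psi$, the part outside $\Omega_s$ has norm at most

$$\sum_{j\ge s}e^{-j}\lambda(\Omega_{j+1})\le3e^{-s/2}.$$

For $z\in\Omega_s$, let $\mu_i$ be the nearest base point. Replace $\varphi_z$ by its projection on the polynomials of degree at most $n$ times $\sqrt{\gamma_{\mu_i}}$. The squared error is the probability that a Poisson variable of mean $|z-\mu_i|^2/4\le n/4$ exceeds $n$. This probability is at most $e^{-n/2}$.

Since $\lambda(\Omega_s)\le e^{s/2}$, taking real parts yields $\psi'=\sum_ig_i\sqrt{\gamma_{\mu_i}}$ with

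$$\deg g_i\le n,\qquad\sum_i\|g_i\|_{2,\mu_i}\le e^{s/2},\qquad\|\psi-\psi'\|_2\le4e^{-s/2}.$$

Restoring the mass constraint gives the required $q'\in\mathcal P_n$. ∎

## D Finding the base points

List decoding with error $O(\sqrt{\log(1/\alpha)})$ from a fraction $\alpha$ of inliers goes back to [9, 17]. We need a version in which most of the Gaussian may also be missing from $p$. We prove it with the difference-of-pairs idea of [7].

**Lemma D.1 (List decoding).** *Let $\ell\ge1$ be an integer. In time $(2+d/\ell)^{O(\ell)}$ one can compute, from samples of $p$, a set $\mathcal L$ of $e^{O(\ell)}$ points with the following property. For each fixed $\mu$ with $\int\min(p,\gamma_\mu)\ge e^{-\ell}$, we have $\operatorname{dist}(\mu,\mathcal L)\le C\sqrt\ell$ with probability at least $1-e^{-\ell}/100$.*

*Proof.* Put $\alpha=e^{-\ell}/2$ and draw $x_1,\dots,x_N$.

**Step 1. Inliers.** For the analysis only, put $i$ in a set $I$ with probability $\min(p,\gamma_\mu)(x_i)/p(x_i)$, independently. The matrix $N^{-1}\sum_{i\in I}\Phi_\ell(x_i-\mu)\Phi_\ell(x_i-\mu)^\top$ has expectation at most the identity. By (A.1), its entries have variance at most $9^\ell/N$. For $N=(2+d/\ell)^{C\ell}$, Chebyshev's inequality shows that, except with probability $e^{-\ell}/200$,

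$$|I|\ge\alpha N,\qquad\frac1N\sum_{i\in I}P(x_i)^2\le2\|P\|_{2,\mu}^2\quad\text{whenever }\deg P\le\ell.\tag{D.1}$$

**Step 2. A graph with bounded moments.** Let $\mathcal W$ be the set of symmetric $w\in[0,1]^{N\times N}$ such that

$$N^{-2}\sum_{i,j}w_{ij}P(x_i-x_j)^2\le4\,\mathbb EP(\sqrt2Z)^2\quad\text{whenever }\deg P\le\ell.$$

This is a linear matrix inequality. Applying (D.1) once in each variable shows that $\mathbf 1_{I\times I}\in\mathcal W$.

Start with an empty set of pairs $G$. Maximize $N^{-2}\sum_{(i,j)\notin G}w_{ij}$ over $\mathcal W$. If the value exceeds $\alpha^2/4$, add to $G$ all pairs with $w_{ij}\ge\alpha^2/8$ and repeat. Each round adds at least $\alpha^2N^2/8$ pairs, so there are at most $8/\alpha^2$ rounds.

At the end, $|(I\times I)\setminus G|\le\alpha^2N^2/4$. Moreover, for every unit vector $u$,

$$N^{-2}\sum_{(i,j)\in G}\langle u,x_i-x_j\rangle^{2\ell}\le\frac{64}{\alpha^4}\cdot4(4\ell)^\ell\le(C\ell)^\ell.$$

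Call a pair $(j,k)$ *linked* if it has at least $\sigma N$ common neighbors in $G$, where $\sigma=\alpha^3/64$. Averaging the triangle inequality over common neighbors loses a factor of at most $2\cdot4^\ell/\sigma$. Hence

$$N^{-2}\sum_{(j,k)\text{ linked}}\langle u,x_j-x_k\rangle^{2\ell}\le(C\ell)^\ell.\tag{D.2}$$

**Step 3. Rounding.** Let $G_i$ be the neighborhood of $i$. Let $S_i$ consist of the $j\in G_i$ that are unlinked to at most $\alpha N/4$ elements of $G_i$. Let $\hat\mu_i$ be the mean of $x_j$ over $S_i$, or zero if $S_i$ is empty.

On average over $i$, the set $G_i\times G_i$ contains at most $\sigma N^2$ unlinked pairs. So at most $\alpha N/4$ indices have more than $\alpha^2N^2/16$ of them. Also, at most $\alpha N/2$ indices $i\in I$ have $|I\setminus G_i|>\alpha N/2$. At least $\alpha N/4$ indices in $I$ avoid both events.

For such an index, $|I\cap G_i|\ge\alpha N/2$ and $|G_i\setminus S_i|\le\alpha N/4$. Thus $|S_i|\ge\alpha N/4$, and each $j\in S_i$ is linked to at least $\alpha N/4$ elements of $I$. By Jensen's inequality,

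$$\langle u,\hat\mu_i-\mu\rangle^{2\ell}\le\frac{16}{\alpha^2N^2}\sum_{\substack{j\in S_i,\ k\in I\\(j,k)\text{ linked}}}\langle u,x_j-\mu\rangle^{2\ell}\le(C\ell)^\ell.$$

The last step writes $x_j-\mu=(x_j-x_k)+(x_k-\mu)$ and uses (D.2) and (D.1). So $|\hat\mu_i-\mu|\le C\sqrt\ell$.

Output $\hat\mu_i$ for $\lceil4(\ell+6)/\alpha\rceil$ independent uniform indices. The probability of missing all good indices is at most $e^{-\ell-6}$. ∎

The list may miss some base points. We cannot simply delete their terms, since this could destroy a cancellation. We multiply $\psi$ by a smooth cutoff instead.

**Proposition D.2.** *There is an absolute integer $C_2\ge2$ such that, in time $(2+d/n)^{O(n)}$, one can compute a set $\mathcal L$ with the following property. For each fixed $q\in\mathcal P_n$, with probability at least $0.99$, some $q'\in\mathcal P_{C_2n}(\mathcal L)$ satisfies*

$$H(p,q')\le H(p,q)+3e^{-3n}.$$

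*Proof.* Choose an integer $J=O(n)$ with $J\ge C_1n$ and $aJ\ge14n$. Run Lemma D.1 with $\ell=J$. Let $q=|\psi|^2\in\mathcal P_n(\mathcal C)$. Call $c\in\mathcal C$ *visible* if $\int\min(p,\gamma_c)\ge e^{-J}$, and let $\chi$ be the sum of $\chi_c$ over visible $c$.

If $c$ is not visible, put $S=\{p\ge\gamma_c\}$. Then $\int_S\gamma_c+\int_{\mathbb R^d\setminus S}p<e^{-J}$. Cauchy–Schwarz on $S$ and on its complement, together with Lemma B.2(iii), gives $\int\chi_c\sqrt{pq}\le2e^{-aJ/2}$. Therefore

$$H(p,\chi^2q)^2\le H(p,q)^2+2\int(1-\chi)\sqrt{pq}\le H(p,q)^2+4e^{-6n}.$$

By a union bound, with probability at least $0.99$ every visible $c$ is within $C\sqrt J$ of some $c'\in\mathcal L$. Take $C_2$ so large that $C_2n\ge J$, $aC_2n\ge C^2J$ and $|\mathcal L|\le e^{C_2n}$.

Apply Lemma B.2(i) with degree $C_2n$ to each visible $c$, and sum the approximations. The result $\psi'$ has base points in $\mathcal L$ and trace at most $e^{2n}$. It satisfies $\|\psi'-\chi\psi\|_2\le e^{-13n}$. Restoring the mass constraint gives $q'$. ∎

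## E Fitting a PSD model

Fix $n$, $\theta\in(0,1]$ and a known set $\mathcal C$ with $|\mathcal C|\le e^n$. Choose an integer $J=O(n)$ with $J\ge C_1n$ and $\delta:=e^{-aJ}\le e^{-4n}$. Let $K=\lceil C_3n\theta^{-2}\log(e/\theta)\rceil$ for a large absolute $C_3$.

### E.1 Polynomial tests

Define

$$B_c=\{x:\gamma_\mu(x)\le e^{2J}\gamma_c(x)\text{ for all }\mu\in\mathcal C\},\qquad f^c=\chi_c\mathbf 1_{B_c}f.$$

By Markov's inequality, the complement of $B_c$ has $\gamma_c$-measure at most $e^{-J}$. So for $q\in\mathcal P_n(\mathcal C)$, Lemma B.2 gives a polynomial $P$ of degree at most $2J$ with

$$\|\chi_cq-q^c\|_1\le\delta,\qquad\|q^c-P\gamma_c\|_1\le2\delta.\tag{E.1}$$

Next, $q\le e^n\sum_\mu|g_\mu|^2\gamma_\mu$. Apply Hölder's inequality to each term, followed by (A.1) and the definition of $B_c$. For every function $h$ and every $r>2$, this gives

$$\int h^2q^c\le e^{2n+2J}\Big(\frac{2r}{r-2}\Big)^n\|h\|_{r,c}^2.\tag{E.2}$$

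We now define a random feature vector $\Psi(x)$, with one block for each point of $\mathcal C$. Draw $Z$ and let $c$ be the point nearest to $x+Z$. Block $c$ equals $\mathbf 1_{B_c}(x)\Phi_K(x-c)$, and the other blocks vanish. Put

$$M_1(f)=\int\mathbb E[\Psi(x)]f(x)\,dx,\qquad M_2(f)=\int\mathbb E[\Psi(x)\Psi(x)^\top]f(x)\,dx.$$

If $v$ lists the Hermite coefficients of polynomials $(Q_c)_{c\in\mathcal C}$ of degree at most $K$, then $v^\top M_1(f)=\sum_c\int Q_cf^c$ and $v^\top M_2(f)v=\sum_c\int Q_c^2f^c$.

**Lemma E.1 (Polynomials detect the $L^1$ distance).** *For all $q,q'\in\mathcal P_n(\mathcal C)$ there is a vector $v$ with $|v|^2\le e^n$, $v^\top M_2(q)v\le4$, $v^\top M_2(q')v\le4$, and*

$$\|q-q'\|_1\le e^{\theta n}\,v^\top\big(M_1(q)-M_1(q')\big)+12e^{-2n}.$$

*Proof.* Put $t=\theta n/(2J)$ and $\rho=1/\cosh t$. Then $t=\Theta(\theta)$, $t\le1/2$ and $\rho\le e^{-t^2/3}$. Fix $c$ and translate it to the origin.

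**Step 1. A bounded smooth test.** Let $F=(q-q')^c/\gamma$. By (E.1), $F$ is within $4\delta$ in $L^1(\gamma)$ of a polynomial of degree at most $2J$. Lemma A.1 gives

$$\|F\|_{1,0}\le e^{\theta n}\|T_\rho F\|_{1,0}+8e^n\delta.$$

The function $f=T_\rho\operatorname{sign}(T_\rho F)$ satisfies $|f|\le1$ and $\int f\,(q-q')^c=\|T_\rho F\|_{1,0}$.

**Step 2. Truncation.** Let $Q_c=f_{\le K}$, $h=f-Q_c$ and $r=1+1/\rho$. Write $T_\rho=T_{\sqrt\rho}T_{\sqrt\rho}$. One factor damps the degrees above $K$, and (A.1) applies to the other. This gives $\|h\|_{r,0}\le\rho^{K/2}$.

Since $2r/(r-2)\le12/t^2$, inequality (E.2) yields

$$\int h^2q^c\le e^{2n+2J}(12/t^2)^ne^{-Kt^2/3}\le\delta^2$$

when $C_3$ is large. The same holds for $q'$. It follows that $\int Q_c^2q^c\le2\int q^c+2\delta^2$, and likewise for $q'$. Using (E.1) and Step 1, it also follows that

$$\|\chi_c(q-q')\|_1\le e^{\theta n}\int Q_c\,(q-q')^c+12e^n\delta.$$

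Sum these bounds over $c$, using $\sum_c\chi_c=1$ and $\|Q_c\|_{2,c}\le1$. ∎

### E.2 The semidefinite program

Put $\kappa=e^{-5n}$, and call $A$ *admissible* if it satisfies the constraints of Definition 1. The mass constraint is linear in $A$, and its coefficients are explicit Gaussian integrals.

We first compute linear maps $\tilde M_1,\tilde M_2$ such that, for all admissible $A$,

$$|\tilde M_1(A)-M_1(q_A)|\le\kappa,\qquad\|\tilde M_2(A)-M_2(q_A)\|\le\kappa.$$

Each coefficient of the exact maps is the expectation, over $x\sim\gamma_c$ and $Z$, of a variable

$$\mathbf 1_{V_c}(x+Z)\,\mathbf 1_{B_c}(x)\,Q(x)Q'(x)\,\phi_k(x)\phi_l(x)/\gamma_c(x),$$

where $Q,Q'$ are entries of $\Phi_K(\cdot-c)$. Its second moment is $e^{O(K)}$. This follows from $2\phi_k^2\phi_l^2\le\phi_k^4+\phi_l^4$, the definition of $B_c$, Cauchy–Schwarz and (A.1). Monte Carlo averaging therefore gives the maps in time $(2+d/n)^{O(K)}$, with probability at least $0.99$.

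Now draw $N=(2+d/n)^{CK}$ samples $x_i$ from $p$, with independent features $\Psi_i=\Psi(x_i)$. Put

$$S(A)=\tilde M_2(A)+e^{-n}I,\qquad z=\frac1N\sum_iw_i\Psi_i-\tilde M_1(A).$$

Minimize $R^2$ over admissible $A$ and weights $w\in[0,1]^N$, subject to

$$\frac1N\sum_i(1-w_i)\le R^2,\qquad\frac1N\sum_iw_i\Psi_i\Psi_i^\top\preceq4S(A),\qquad zz^\top\preceq R^2S(A).\tag{E.3}$$

By a Schur complement, this is an SDP in $(A,w,R^2)$. Let $(\hat A,\hat w)$ be a minimizer and $\hat q=q_{\hat A}$. Reweighting samples under a second moment constraint is standard in robust statistics [5]. Here the constraint is set by the unknown model itself.

**Proposition E.2.** *For each fixed $q\in\mathcal P_n(\mathcal C)$, with probability at least $0.98$,*

$$\|\hat q-q\|_1\le45e^{\theta n}H(p,q)+60e^{-n}.$$

*Proof.* Write $q=q_A$ and $H=H(p,q)$.

**Step 1. The comparison model is feasible.** Let $\nu=\min(p,4q)$ and $w_i=\nu(x_i)/p(x_i)$. Pointwise,

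$$p-\nu\le4(\sqrt p-\sqrt q)^2,\qquad|\nu-q|\le3\sqrt q\,|\sqrt p-\sqrt q|.$$

Hence $\int(p-\nu)\le4H^2$ and $M_2(\nu)\preceq4M_2(q)$. By Cauchy–Schwarz, for every $v$,

$$|v^\top(M_1(\nu)-M_1(q))|\le3H\sqrt{v^\top M_2(q)v}.$$

The variables $w_i$, $w_i\Psi_i$ and $w_i\Psi_i\Psi_i^\top$ have means $\int\nu$, $M_1(\nu)$ and $M_2(\nu)$. Their entries have second moments $e^{O(K)}$, by $w_i^2\le w_i$, $\nu\le4q$ and (E.2) with $r=4$. By Chebyshev's inequality, with probability at least $0.99$ all three averages are within $\kappa$ of their means.

Since $S(A)\succeq M_2(q)+\frac12e^{-n}I$, the pair $(A,w)$ then satisfies (E.3) with

$$R=3H+3e^{-2n}.$$

By minimality, $(\hat A,\hat w)$ satisfies (E.3) with the same $R$.

**Step 2. Two feasible models are close.** Take $v$ from Lemma E.1 for the pair $\hat q,q$. Then $v^\top S(A)v\le6$ and $v^\top S(\hat A)v\le6$.

We have $(\hat w_i-w_i)_+\le\sqrt{\hat w_i(1-w_i)}$. Cauchy–Schwarz and the first two constraints give

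$$\frac1N\sum_i(\hat w_i-w_i)_+|v^\top\Psi_i|\le\sqrt{24}\,R.$$

The same holds with $w$ and $\hat w$ exchanged. The third constraint gives $|v^\top z|\le\sqrt6\,R$ for both solutions. Therefore

$$v^\top(M_1(\hat q)-M_1(q))\le(2\sqrt{24}+2\sqrt6)R+2\kappa|v|\le15R+2e^{-4n}.$$

Lemma E.1 now gives the claim. ∎

### E.3 Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Fix $q\in\mathcal P_n$ within $e^{-3n}$ of the infimum. Proposition D.2 provides $\mathcal L$ and $q'$. Apply Proposition E.2 to $q'$ with fresh samples, the set $\mathcal L$, order $C_2n$ and parameter $\theta/C_2$. With probability at least $0.97$,

$$\|p-\hat q\|_1\le(2+45e^{\theta n})H(p,q')+60e^{-C_2n}\le47e^{\theta n}\inf_{\mathcal P_n}H(p,\cdot)+Ce^{-n}.$$

It remains to put $\hat q$ in the form (1). In each polynomial $\Phi_{C_2n}(x-c)$, replace every variable $x_j-c_j$ by $(e^{s(x_j-c_j)}-1)/s$, where $0<s\le1$. Since $e^{s\beta\cdot(x-c)}\sqrt{\gamma_c}$ is a multiple of $\sqrt{\gamma_{c+2s\beta}}$, the result has the form (1). Its base points are $c+2s\beta$ with $c\in\mathcal L$, $\beta\in\mathbb N_0^d$ and $\sum_j\beta_j\le C_2n$. There are $(2+d/n)^{O(n)}$ of them.

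Each Hermite polynomial involves at most $C_2n$ variables, and $|(e^{sy}-1)/s-y|\le sy^2e^{|y|}$. So each feature moves by at most $se^{O(n^2)}$ in $L^2$. Choose $s$ so small that $\hat q$ moves by at most $e^{-n}$ in $L^1$. Finally, normalize the result, returning $\gamma$ if it is zero. This at most doubles the error. ∎

**Proof of Theorem 3.** Take $n=\lceil CL\rceil$ with $C$ large. By Sec. 2.1 or Theorem 1, every element of $\mathcal G(m,W)$ is within Hellinger distance $e^{-c_0n}$ of $\mathcal P_n$. Also $L\ge\log(1/\varepsilon)$. Apply Theorem 2 with $\theta=c_0/2$ for (a), and with $\theta=1/n$ for (b). ∎

## F Lower bounds

**Lemma F.1 (Oscillation from real exponentials).** *Let $D\ge1$ be an integer, $s=1/(100\sqrt D)$ and $\omega=Ds$. There is a real polynomial $g$ in $e^{sx}$, of degree less than $D$ and with coefficients bounded by $e^{O(D)}$, such that $\|g-\cos\omega x\|_{4,0}\le6e^{-D}$.*

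*Proof.* Put $y=e^{sx}-1$, so that $e^{i\omega x}=(1+y)^{iD}$. Let $g=\operatorname{Re}\sum_{j<D}\binom{iD}jy^j$. Cauchy's estimate on the circle of radius $1/2$ gives $|\binom{iD}j|\le2^je^D$, which bounds the coefficients.

For $|y|\le1/4$, sum the tail of the series. For $|y|>1/4$, bound the terms of $g$ directly. In both cases $|g-\cos\omega x|\le3e^D(4|y|)^D$. Since $|y|\le s|x|e^{s|x|}$, Hölder's inequality gives

$$\|(4y)^D\|_{4,0}\le(4s\sqrt{8D})^D\cdot2e^{4D^2s^2}\le2e^{-2D}.\qquad∎$$

**Lemma F.2 (Exact moment matching).** *For every $n\ge1$ there is $F\ge0$ on $\mathbb R$ such that $F\gamma\in\mathcal G(Cn,e^{Cn})$, with $0$ among the base points, and:*

- *$F-1$ is orthogonal in $L^2(\gamma)$ to all polynomials of degree at most $n$;*
- *$\|F-1\|_{1,0}\ge1/5$ and $\|F-1\|_{2,0}\le1$.*

*Proof.* Use Lemma F.1 with $D=Bn$, where $B$ is a large absolute constant and a perfect square. Put $E_\mu=\gamma_\mu/\gamma$, $\beta=e^{-\omega^2}=e^{-D/10^4}$ and

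$$F_1=\tfrac12+g^2+\beta E_{2\sqrt n}.$$

The first two terms are within $Ce^{-D}$ of $1+\frac12\cos2\omega x$ in $L^2(\gamma)$.

**Step 1. Correcting the moments.** Let $\mathrm{He}_k$ be the monic Hermite polynomials. They satisfy $\mathbb E_\gamma[E_\mu\mathrm{He}_k]=\mu^k$ and $|\mathbb E_\gamma[\cos(2\omega x)\mathrm{He}_k]|\le(2\omega)^ke^{-2\omega^2}$. Using $\|\mathrm{He}_k\|_{2,0}^2=k!\le n^k$, we find for $0\le k\le n$ that

$$e_k:=n^{-k/2}\,\mathbb E_\gamma[(F_1-1)\mathrm{He}_k]\quad\text{satisfies}\quad|e_k|\le C2^n\beta.$$

Solve $\sum_{j=0}^nw_j(j/n)^k=e_k$ for $0\le k\le n$. The coefficients of the $j$-th Lagrange polynomial have absolute sum at most $(2n)^n/(j!(n-j)!)$. So $\sum_j|w_j|\le Ce^{4n}\beta$. The function

$$F=F_1-\sum_{j=0}^nw_jE_{j/\sqrt n}$$

has the required orthogonality.

**Step 2. Positivity and distance.** For $0\le\mu\le\sqrt n$ we have $E_\mu\le\max(1,e^{\sqrt nx})$. The arithmetic-geometric mean inequality gives

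$$\tfrac12+\beta E_{2\sqrt n}\ge\sqrt\beta\,e^{-n}\max(1,e^{\sqrt nx}).$$

For large $B$, $\sqrt\beta e^{-n}\ge\sum_j|w_j|$, so $F\ge0$.

Since $\|E_\mu\|_{2,0}=e^{\mu^2/2}$, we also have $\|F-1-\frac12\cos2\omega x\|_{2,0}\le1/100$ for large $B$. Both norm bounds follow, because $\mathbb E_\gamma|\cos2\omega x|\ge\mathbb E_\gamma\cos^22\omega x\ge1/2$.

**Step 3. The PSD representation.** The number $1/\sqrt n$ is an integer multiple of $s$. So $F$ is an even polynomial in $t=e^{sx/2}$, of degree at most $4D$ and with coefficients $e^{O(D)}$. This polynomial is non-negative on $\mathbb R$. Hence it equals $|G(t)|^2$ for a complex polynomial $G$ of degree at most $2D$.

The Mahler measure of $G$ is the square root of that of $F$, and is therefore $e^{O(D)}$. Each coefficient of $G$ is at most $2^{2D}$ times this measure. Finally, $t^j\sqrt\gamma=e^{j^2s^2/4}\sqrt{\gamma_{js}}$. So $F\gamma$ has the form (1), with base points $0,s,\dots,2Ds$ and trace $e^{O(D)}$. ∎

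**Proof of Theorem 4.** For a unit vector $v$, put

$$R_v(x)=11\varepsilon\,(F(v\cdot x)-1),\qquad p_v=(1+R_v)\gamma.$$

This is a Gaussian PSD density with at most $Cn$ base points on the line $\mathbb Rv$ and trace at most $1+11\varepsilon e^{Cn}$. For small $c_1$ it belongs to $\mathcal G(m,W)$. Moreover, $\|p_v-\gamma\|_1>2\varepsilon$.

Expanding in Hermite polynomials gives $|\mathbb E_\gamma R_vR_{v'}|\le|v\cdot v'|^n$. Let $v$ be uniform on the sphere. By Schur's test, the integral operator with kernel $\mathbb E_\gamma R_vR_{v'}$ has norm at most $\mathbb E|v_1|^n\le(n/d)^{n/2}$. So every query $u$ satisfies

$$\mathbb E_v(\mathbb E_{p_v}u-\mathbb E_\gamma u)^2\le(n/d)^{n/2}.$$

Run the algorithm with the answers $\mathbb E_\gamma u$. Since $\gamma\in\mathcal G(m,W)$, with probability $2/3$ its output is within $\varepsilon$ of $\gamma$, and hence not within $\varepsilon$ of any $p_v$. These answers are all valid for $p_v$, except with probability $Q\tau^{-2}(n/d)^{n/2}$. The algorithm fails on $p_v$ with probability at most $1/3$, so $Q\tau^{-2}(n/d)^{n/2}\ge1/3$. ∎

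**Proof of Theorem 5.** We use the main theorem of [3] in the following form. Let $2\sqrt d\le\Gamma\le\operatorname{poly}(d)$, and let $v$ be a uniformly random unit vector. Consider samples $(y,z)$ with

$$y\sim N(0,I_d/2\pi),\qquad z=\Gamma\,v\cdot y+e\bmod1,\qquad e\sim N(0,1/(200\pi)).$$

Distinguishing these in polynomial time from samples with $z$ uniform and independent of $y$ yields the stated quantum algorithms.

Take $D=10^5d$ in Lemma F.1, so that $\omega=\sqrt{10d}$, and put $\Gamma=2\omega/\sqrt{2\pi}\ge2\sqrt d$. Keep the point $x=\sqrt{2\pi}\,y$ with probability $\frac12+\frac14e^{\pi/100}\cos2\pi z$.

In the uniform case, the kept points have density $\gamma$. In the other case, their density is proportional to $(1+\frac12\cos(2\omega\,v\cdot x))\gamma(x)$. By Lemma F.1, it is within $O(e^{-D})$ in $L^1$ of the density proportional to $(\frac12+g(v\cdot x)^2)\gamma(x)$. This difference is negligible for polynomially many samples. The latter density lies in $\mathcal G(D,\infty)$ and is at $L^1$ distance at least $1/5$ from $\gamma$.

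Run the learner on the kept points, and estimate $\|\hat p-\gamma\|_1=2\mathbb E_\gamma(1-\hat p/\gamma)_+$ by sampling. With probability $2/3-o(1)$, this distance is at most $1/20$ in the first case and at least $3/20$ in the second. This distinguishes the two cases. ∎
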